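# Minimizing Convex Functions Over a Simplex Without Strict Convexity

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Saunders and Crawford minimize a function over the unbounded simplex by shifting blocks of consecutive coordinates, one after another, with exact line search. Their convergence theorem requires strict convexity. We prove that the values converge to the minimum for every continuously differentiable convex function with bounded level sets, however ties are broken. The error after $k$ sweeps is $O(1/k)$ if the gradient is Lipschitz, and it decreases geometrically if the function also has quadratic growth.

These conclusions depend on the order of the blocks. For both the bounded and the unbounded simplex we determine exactly which cyclic orders give them. Every other order fails on an infinitely differentiable convex function, along a run in which no tie occurs. As the dimension grows, almost all orders which use each block once fail.

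## 1. INTRODUCTION

Estimation under order restrictions leads to the problem of minimizing a convex function $f$ over one of the simplices

$$S=\{x\in\mathbb R^n: x_1\le\dots\le x_n\},\qquad S_M=\{x\in S: -M\le x_1,\ x_n\le M\}.$$

Saunders and Crawford [16] treat $S$ by minimizing $f$ successively along the $n(n+1)/2$ directions that shift a block of consecutive coordinates. Short blocks come first, and blocks of equal length are taken from left to right. Their main theorem gives convergence to the minimizer when $f$ is strictly convex, continuously differentiable, and has bounded level sets. It gives no rate. Strict convexity makes each step single-valued and continuous, and their proof rests on this.

For coordinate descent over a Cartesian product, strict convexity is known to be unnecessary. Grippo and Sciandrone [5] prove convergence without it, and Hong, Wang, Razaviyayn and Luo [6] obtain the rate $O(1/k)$ for a Lipschitz gradient. Any cyclic order will do. These results do not cover the procedure of [16]. In terms of the gaps $x_{i+1}-x_i$, a shift transfers mass between two variables, and the different pairs overlap.

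Such two-coordinate methods have been studied extensively, often with upper bounds on the variables as well. Rates are known when the pair is chosen greedily [1], [15] or at random [12]. Lucidi, Palagi, Risi and Sciandrone [9] prove convergence of a cyclic method after adding a proximal term. Cristofari [3] lets one member of each pair depend on the current point, and admits exact line search for strictly convex $f$. With an Armijo search his method has the rate $O(1/k)$ [4], and Lee and Yun [8] have recently proved a geometric rate for a safeguarded version under quadratic growth. Mazumder and Wang [11] obtain $O(1/k)$ with exact searches, but their lines join the current point to the vertices, so the directions are not fixed.

To our knowledge, the unmodified method, with fixed pairs in a fixed order and exact searches, has not been settled for general convex functions. We settle it on $S$ and on $S_M$; the latter is the standard simplex when written in the gaps. To each order we attach an easily computed index $\kappa$. If $\kappa$ is finite, the conclusions in the summary hold (Theorem 3). If it is infinite, the values can stay away from the minimum (Theorem 4). The order of [16] has $\kappa=1$ on $S$, but $\kappa=\infty$ on $S_M$ for $n\ge3$. The lexicographic order works on both. The last section gives a qualitative criterion for arbitrary polytopes.

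The failure differs from the known ones. Powell's example [14] is not convex, and that of Bolte and Pauwels [2] concerns the iterates rather than the values.

We borrow several ideas. Bounding the change of the gradient by the decrease of $f$ is the device of [6]. Measuring transfers in the 1-norm follows [15]. The rule defining $\kappa$ resembles recontamination in graph searching [13].

## 2. THE ITERATION OPERATOR

Let $P$ be $S$ or $S_M$, with $M>0$. We assume the following.

1° $f$ is continuously differentiable on an open set containing $P$, and is convex on $P$.

2° The sets $\{x\in P: f(x)\le a\}$ are bounded.

Write $f^*$ for the minimum over $P$ and $X^*$ for the set of minimizers.

Call $0,1,\dots,n$ *nodes*. The *gap* at node $i$ is $y_i(x)=x_{i+1}-x_i$ for $0<i<n$. On $S_M$ put $y_0=x_1+M$ and $y_n=M-x_n$. On $S$ put $y_0=y_n=+\infty$. In either case $x\in P$ if and only if all gaps are nonnegative.

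Let $\delta_1,\dots,\delta_n$ be the unit vectors, and set

$$e_i=\delta_{i+1}+\dots+\delta_n\quad(e_n=0),\qquad g_i(x)=\langle\nabla f(x),e_i\rangle .$$

For $i<j$, the vector $e_i-e_j$ shifts the block $i+1,\dots,j$. Adding $s(e_i-e_j)$ to $x$ transfers the amount $s$ from gap $j$ to gap $i$, and changes no other gap.

Each $u\in\mathbb R^n$ is uniquely $\sum_{i=0}^n b_ie_i$ with $\sum b_i=0$. Indeed $b_i=u_{i+1}-u_i$, where $u_0=u_{n+1}=0$. Distances will be measured in the norm

$$\|u\|=\tfrac12\sum_{i=0}^n|b_i| .$$

The Euclidean norm $|u|$ satisfies $|u|\le\sqrt n\,\|u\|$.

A *step* on the pair $\{i,j\}$ replaces $x\in P$ by any minimizer $x'$ of $f$ on $P\cap(x+\mathbb R(e_i-e_j))$. Optimality on this line gives

$$\langle\nabla f(x'),x-x'\rangle\ge0,\qquad\qquad y_j(x')>0\ \Longrightarrow\ g_j(x')\le g_i(x'), \tag{2.1}$$

and the same with $i$ and $j$ exchanged.

An *order* is a list $E_1,\dots,E_N$ of pairs of distinct nodes in which every pair occurs at least once. We extend it periodically. An *orbit* is a sequence $z_0,z_1,\dots$ in $P$ in which $z_t$ results from $z_{t-1}$ by a step on $E_t$. The iteration operator, or *sweep*, takes $z_{kN}$ to $z_{(k+1)N}$. It may be many-valued. The operator $B$ of [16] takes each pair $i<j$ once, by increasing *length* $j-i$ and then by increasing $i$.

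We next define the index. On $S$ the only *target* is $I=\{0,n\}$. On $S_M$ the targets are the singletons $I=\{m\}$. Given a target, let $J$ be the set of remaining nodes. For $R\subseteq J$ and a pair $E$, put

$$R*E=\begin{cases}R\setminus E&\text{if $E$ meets $I$},\\ R\cup E&\text{if $E\subseteq J$ and $E$ meets $R$},\\ R&\text{otherwise.}\end{cases}\tag{2.2}$$

Let $R_0=J$ and $R_t=R_{t-1}*E_t$. One may regard $R_t$ as the set of nodes that could hold mass which has not yet been offered to the target.

**Definition:** The *index* $\kappa$ of the order is the least $k\ge1$ such that $R_{kN}$ is empty for every target. If there is no such $k$, then $\kappa=\infty$.

An *escape path* for $I$ is a sequence $p_0,p_1,\dots$ in $J$ such that, for every $t\ge1$,

- either $p_t=p_{t-1}$ or $E_t=\{p_{t-1},p_t\}$;
- if $E_t$ meets $I$, then $p_t\notin E_t$.

**LEMMA 1:** Either $\kappa\le n$ or $\kappa=\infty$. The second case holds if and only if some target has an escape path.

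**PROOF:** The operation (2.2) preserves inclusion, and it fixes the empty set. Hence $R_0\supseteq R_N\supseteq R_{2N}\supseteq\cdots$, and this chain is constant once two consecutive terms agree. Since $|J|\le n$, the first assertion follows.

An escape path satisfies $p_t\in R_t$ by induction, so it forces $\kappa=\infty$. Conversely, if $\kappa=\infty$, then for some target no $R_t$ is empty. By induction, each member of $R_t$ is the end of a finite sequence $p_0,\dots,p_t$ obeying the two rules. König's lemma gives an infinite one. ∎

Thus $n$ sweeps of (2.2) for each target determine $\kappa$. In the next theorem we abbreviate $\{i,j\}$ to $ij$.

**THEOREM 1:**

(a) On $S$, every order with nondecreasing lengths has $\kappa=1$. This includes the order of [16].

(b) The lexicographic order $01,02,\dots,0n,12,\dots$ has $\kappa=1$ on $S$ and $\kappa\le2$ on $S_M$.

(c) On $S_M$ with $n\ge3$, the order of [16] has $\kappa=\infty$.

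(d) On either simplex, among the orders which use each pair once, the proportion with finite index is at most $(1-1/9!)^{\lfloor (n-1)/3\rfloor}$.

**PROOF:** (a) Let $0<p<n$. One of the pairs joining $p$ to the target has length $\max(p,n-p)$. Every pair within $J$ that contains $p$ is shorter. So $p$ is removed from $R_t$ after its last opportunity in the sweep to be added.

(b) On $S$, the first $n$ pairs empty $R_t$. On $S_M$, let $I=\{m\}$. Once the pairs $mj$ with $j>m$ have been taken, $R_t\subseteq\{0,\dots,m-1\}$. The remaining pairs of the first sweep miss this set.

In the second sweep, suppose that $R_t\subseteq\{i,\dots,m-1\}$ when the pairs with smaller member $i<m$ begin. Those before $im$ preserve this inclusion, the pair $im$ removes $i$, and those after it miss $R_t$. Induction on $i$ empties $R_t$.

(c) The pairs within $\{0,1,2,3\}$ occur in the order $01,12,23,02,13,03$. Take $I=\{1\}$. Start at $3$, and in each sweep move to $2$ at $23$, to $0$ at $02$, and back to $3$ at $03$. Otherwise stay in place. This is an escape path.

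(d) Let $a,b,c$ be distinct nodes other than $0$ and $n$. Suppose the following nine pairs occur in the relative order

$$0a,\ na,\ ab,\ 0b,\ nb,\ bc,\ 0c,\ nc,\ ca .$$

Start at $b$. In odd sweeps move at $ab$ and at $ca$; in even sweeps move at $bc$. This is an escape path for $\{0,n\}$ on $S$, and for $\{0\}$ on $S_M$. In a uniformly random order the pattern has probability $1/9!$. Disjoint triples involve disjoint sets of pairs, so they give independent events. ∎

## 3. PROOF OF CONVERGENCE

Fix an orbit. It lies in the compact set $K=\{x\in P:f(x)\le f(z_0)\}$. Define

$$\omega(\theta)=\sup\{f(x+u)-f(x)-\langle\nabla f(x),u\rangle:\ x\in K,\ x+u\in P,\ \|u\|\le\theta\}.$$

This function is finite, nonnegative and nondecreasing. Since $\nabla f$ is uniformly continuous on compact subsets of $P$, we have $\omega(\theta)/\theta\to0$ as $\theta\downarrow0$.

In the next two lemmas, $x\in K$, the point $x'$ results from $x$ by a step on $E$, and

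$$\Delta=f(x)-f(x'),\qquad \lambda=\langle\nabla f(x'),x-x'\rangle\ge0 .$$

A step may be long even when $\Delta$ is small. We therefore estimate its effect on directional derivatives, and not its length.

**LEMMA 2:** If $x+u\in P$ and $\|u\|\le\theta$, then

$$\langle\nabla f(x'),u\rangle+\lambda\le\langle\nabla f(x),u\rangle+\Delta+\omega(\theta).$$

**PROOF:** By convexity and the definition of $\omega$,

$$f(x')+\langle\nabla f(x'),x+u-x'\rangle\le f(x+u)\le f(x)+\langle\nabla f(x),u\rangle+\omega(\theta).\qquad ∎$$

A descent direction can also be lost because the mass it would use has moved elsewhere. The following quantity keeps track of that mass.

Fix a target $I$ and a number $\theta\ge0$. Call $v=(v_j)_{j\in J}$ *admissible* for $(x,R)$ if

$$0\le v_j\le y_j(x),\qquad v_j=0\ \text{ for } j\notin R,\qquad \sum_j v_j\le\theta .$$

For $g=(g_0,\dots,g_n)$ put

$$\Phi(x,g,R)=\max_{v\text{ admissible}}\ \sum_{j\in J}v_j\Big(g_j-\max_{i\in I}g_i\Big).$$

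**LEMMA 3:** With $g=g(x)$ and $g'=g(x')$,

$$\Phi(x,g,R)\le\Phi(x',g',R*E)+\Delta+\omega(\theta).$$

**PROOF:** Put $\gamma=\max_{i\in I}g'_i$. We first change the gradient, and then the point.

Let $v$ attain $\Phi(x,g,R)$, and choose $i\in I$ with $g_i'=\gamma$. The vector $u=\sum_jv_j(e_i-e_j)$ satisfies $x+u\in P$ and $\|u\|\le\theta$. Moreover

$$\Phi(x,g,R)\le-\langle\nabla f(x),u\rangle,\qquad -\langle\nabla f(x'),u\rangle\le\Phi(x,g',R).$$

Lemma 2 therefore gives

$$\Phi(x,g,R)\le\Phi(x,g',R)-\lambda+\Delta+\omega(\theta).$$

It remains to prove

$$\Phi(x,g',R)\le\Phi(x',g',R*E)+\lambda. \tag{3.1}$$

Now let $v$ attain the left side of (3.1). We may suppose that $v_j=0$ whenever $g_j'\le\gamma$. We shall make $v$ admissible for $(x',R*E)$ while lowering $\sum v_j(g'_j-\gamma)$ by at most $\lambda$.

**CASE I:** $E$ misses $R$. Then $R*E=R$, and the gaps in $R$ are unchanged. So $v$ is already admissible.

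**CASE II:** $E=\{i,j\}$ with $i\in I$ and $j\in R$. Replacing $v_j$ by $0$ makes $v$ admissible. If $v_j>0$, then $g_j'>\gamma\ge g_i'$, and (2.1) gives $y_j(x')=0$. Hence $x-x'=y_j(x)(e_j-e_i)$, and

$$\lambda=y_j(x)(g'_j-g'_i)\ge v_j(g_j'-\gamma).$$

**CASE III:** $E=\{i,j\}\subseteq J$ and $E$ meets $R$. Then $R*E=R\cup E$. Name the nodes so that $x'=x+s(e_i-e_j)$ with $s\ge0$. Thus $\lambda=s(g_j'-g_i')$. Let $r=\min(s,v_j)$, and replace $v_j,v_i$ by $v_j-r,\ v_i+r$. The result is admissible. The sum falls by $r(g_j'-g_i')$, which is at most $\lambda$ because $0\le r\le s$ and $\lambda\ge0$.

This proves (3.1). ∎

For the rest of this section suppose that $\kappa<\infty$, and put

$$T=\kappa N,\qquad \nu=1\ \text{ on } S_M,\qquad \nu=2\ \text{ on } S .$$

The next inequality replaces the fixed point argument of [16].

**THEOREM 2:** For every $k\ge0$ and every $w\in P$,

$$f(z_{kT})-f(w)\le\nu\Big[f(z_{kT})-f(z_{(k+1)T})+T\,\omega(\|w-z_{kT}\|)\Big].$$

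**PROOF:** By periodicity the argument is the same for every $k$, so we write it for $k=0$. Put $\theta=\|w-z_0\|$, $g=g(z_0)$, and

$$D=f(z_0)-f(z_T)+T\omega(\theta).$$

Sum Lemma 3 over the first $T$ steps. Since $R_T$ is empty, every target satisfies

$$\Phi(z_0,g,J)\le D. \tag{3.2}$$

Write $w-z_0=\sum b_je_j$ with $\sum b_j=0$, and let $v_j=\max(-b_j,0)$. Then $\sum_{j=0}^n v_j=\theta$, and $v_j\le y_j(z_0)$ because $w\in P$. Let $m$ be a node at which $g_m$ is least. By convexity,

$$f(z_0)-f(w)\le-\sum_{j=0}^n b_j(g_j-g_m)\le\sum_{j=0}^n v_j(g_j-g_m). \tag{3.3}$$

On $S_M$, the last sum is at most $D$ by (3.2) with $I=\{m\}$.

On $S$, choose $r\in\{0,n\}$ with $g_r=\max(g_0,g_n)$. The last sum in (3.3) equals

$$\sum_{j=0}^n v_j(g_j-g_r)+\theta(g_r-g_m).$$

The terms with $j=0,n$ are nonpositive, so the first part is at most $D$ by (3.2).

For the second part we may suppose $m\ne r$. Let $u=\theta(e_m-e_r)$. Since $y_r=\infty$, we have $x+u\in S$ for every $x\in S$. Choose $t\le N$ with $E_t=\{m,r\}$. By (2.1) and $t$ applications of Lemma 2,

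$$0\le\langle\nabla f(z_t),u\rangle\le\langle\nabla f(z_0),u\rangle+D .$$

Hence $\theta(g_r-g_m)\le D$. ∎

Put $h_k=f(z_{kT})-f^*$ and $\rho=\max_{x\in K}\operatorname{dist}(x,X^*)$. For rates we use two further conditions, with constants $L,\mu>0$.

3° $\omega(\theta)\le L\theta^2/2$ for all $\theta\ge0$.

4° $f(x)-f^*\ge\frac\mu2\operatorname{dist}(x,X^*)^2$ for all $x\in K$.

Condition 3° holds with $L=nL_2$ if $\nabla f$ has Euclidean Lipschitz constant $L_2$ on $P$. Condition 4° is quadratic growth.

**THEOREM 3:** Let $\kappa<\infty$ and let $f$ satisfy 1° and 2°. Every orbit has the following properties.

(a) $f(z_t)\to f^*$ and $\operatorname{dist}(z_t,X^*)\to0$. In particular, $z_t$ converges to the minimizer if this is unique.

(b) Under 3°,
$$h_k\le\frac{\max\{4h_0,\ 2\nu^2TL\rho^2\}}{k+4}.$$

(c) Under 3° and 4°,
$$h_k\le\Big(1-\min\Big\{\frac1{2\nu},\ \frac{\mu}{4\nu^2TL}\Big\}\Big)^kh_0 .$$

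**PROOF:** Let $x^*$ be a point of $X^*$ nearest to $z_{kT}$, at distance $\rho_k\le\rho$. For $0<\tau\le1$ take $w=z_{kT}+\tau(x^*-z_{kT})$. Convexity gives $f(z_{kT})-f(w)\ge\tau h_k$. By Theorem 2,

$$h_{k+1}\le(1-\tau/\nu)\,h_k+T\omega(\tau\rho_k). \tag{3.4}$$

(a) The values $f(z_t)-f^*$ decrease to some $h\ge0$. By (3.4), $h\le\nu T\omega(\tau\rho)/\tau$. Letting $\tau\downarrow0$ gives $h=0$. The assertion about distances follows from the compactness of $K$.

(b) We use the induction familiar from the conditional gradient method [7]. Let $Q$ be the numerator of the bound, which holds for $k=0$. If it holds for $k$, take $\tau=2\nu/(k+4)$ in (3.4). Then

$$h_{k+1}\le\frac{(k+2)Q}{(k+4)^2}+\frac{Q}{(k+4)^2}\le\frac Q{k+5}.$$

(c) Here $\rho_k^2\le2h_k/\mu$, so (3.4) gives $h_{k+1}\le(1-\tau/\nu+TL\tau^2/\mu)h_k$. For $\tau=\min\{1,\mu/(2\nu TL)\}$ the factor is at most $1-\tau/(2\nu)$. ∎

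By Theorem 1(a), the procedure of [16] has $T=n(n+1)/2$ and $\nu=2$. This gives the following strengthening of its convergence theorem.

**COROLLARY:** Let $f$ satisfy 1° and 2° on $S$. Let $\alpha^k$ be the result of $k$ sweeps of the Saunders–Crawford procedure, with ties broken arbitrarily. Then $f(\alpha^k)\to f^*$ and $\operatorname{dist}(\alpha^k,X^*)\to0$. Under 3°,

$$f(\alpha^k)-f^*\le\frac{4\max\{f(\alpha^0)-f^*,\ n(n+1)L\rho^2\}}{k+4}.$$

Under 3° and 4°, each sweep multiplies the error by at most $1-\min\{1/4,\ \mu/(8n(n+1)L)\}$.

**REMARK:** For fixed $n\ge2$, the worst-case order $1/k$ cannot be improved. On $S$, or on $S_M$ with $M\ge1$, take

$$f(x)=\tfrac12s^2+\tfrac\varepsilon2|x|^2,\qquad s=\sum_i x_i,\qquad z_0=(\delta_n-\delta_1)/\sqrt2,\qquad \varepsilon=\frac1{4kN}.$$

Since $f$ does not increase, $|z_t|\le1$. By (2.1), a step that raises a block ends with $s\le\varepsilon$, and one that lowers a block ends with $s\ge-\varepsilon$. Thus $|s|\le\varepsilon$ throughout, and each step has Euclidean length at most $2\varepsilon$. It follows that $|z_{kN}|\ge\frac12$ and $f(z_{kN})-f^*\ge1/(32kN)$, while $L$, $\rho$ and $h_0$ are bounded in terms of $n$. We do not claim that the dependence on $n$ in Theorem 3 is best possible.

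## 4. PROOF OF THE CONVERSE

Suppose there is an escape path. For a function that depends only on the total gap in $J$, a bad choice among ties can carry mass along the path forever. We now show that a smooth convex function can force such behavior, so that no rule for ties can prevent it.

**THEOREM 4:** Let $\kappa=\infty$. There is an $f\in C^\infty(\mathbb R^n)$ which satisfies 1°–4° and has a unique minimizer over $P$, and there is a starting point from which every step is uniquely determined and

$$f(z_t)\ge f^*+\tfrac14\qquad\text{for all } t .$$

**PROOF:** On $S_M$ we may rescale so that $M=\frac12$. By Lemma 1, choose a target $I$ with an escape path $p_t$. Put

$$\sigma(x)=\sum_{j\in J}y_j(x),\qquad \xi(x)=x_1\ \text{ on } S,\qquad \xi(x)=0\ \text{ on } S_M .$$

These are affine functions on $\mathbb R^n$. We construct the sequence $z_t$ first, and then a function of which it is the orbit.

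*The stages.* Let $H_0=\{p_0\}$ and $H_t=H_{t-1}*E_t$. By induction $p_t\in H_t$. Call $t\ge1$ a *loss* if $E_t$ meets both $I$ and $H_{t-1}$.

Any $N$ consecutive steps include a loss. For otherwise $H_t$ would lose no member during them, although each of its initial members is at some step paired with a node of $I$.

Let $t_0=0$, and let $t_1<t_2<\cdots$ be the losses. *Stage* $k$ consists of the times $t_k\le t<t_{k+1}$, which are at most $N$ in number. For $j\in J$, let $\ell_k(j)$ be the last time in stage $k$ at which $p_t=j$, or $t_k-1$ if there is none. Define

$$\Lambda_k=2^{k+2}N,\qquad q_k(x)=\sum_{j\in J}\Lambda_k^{-\ell_k(j)}\,y_j(x)^2 .$$

*The sequence.* Let $z_0$ have $y_{p_0}=1$, all other finite gaps zero, and $\xi=0$. For $t\ge1$ in stage $k$, obtain $z_t$ from $z_{t-1}$ as follows.

(i) If $E_t=\{i,j\}\subseteq J$, minimize $q_k$ on the line. This divides $y_i+y_j$ between $i$ and $j$ in the ratio $\Lambda_k^{\ell_k(i)}:\Lambda_k^{\ell_k(j)}$.

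(ii) If $E_t=\{i,j\}$ with $i\in I$ and $j\in J$, transfer all of $y_j$ to $i$.

(iii) If $E_t=I=\{0,n\}$, which occurs only on $S$, shift all coordinates so that $\xi=0$.

By induction, $H_t$ is exactly the set of $j\in J$ with $y_j(z_t)>0$. Hence $\sigma(z_t)$ has a constant value $\sigma_k$ on stage $k$, and $1=\sigma_0>\sigma_1>\cdots$. We claim that

$$\sigma_k\ge\tfrac12\qquad\text{for all } k. \tag{4.1}$$

For $t$ in stage $k$, put

$$W_t=\{j\in J:\ell_k(j)\ge t\},\qquad \eta_t=\sum_{j\in W_t}y_j(z_t).$$

Then $p_t\in W_t$ and $\eta_0=1$.

Suppose $t-1$ and $t$ both lie in stage $k$. Then $W_t\subseteq W_{t-1}$. If the inclusion is strict, the only node dropped is $p_{t-1}$, and $E_t=\{p_{t-1},p_t\}$. A step of type (ii) or (iii) that is not a loss changes no gap in $J$. So $\eta_t=\eta_{t-1}$ unless $E_t=\{i,j\}\subseteq J$ with $j\in W_t$ and $i\notin W_t$. In that case $\ell_k(j)>\ell_k(i)$, and $j$ receives at least the fraction $1-1/\Lambda_k$ of $y_i+y_j$. Since $W_{t-1}\subseteq W_t\cup E_t$, we obtain

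$$\eta_t\ge(1-1/\Lambda_k)\,\eta_{t-1}.$$

If instead $t$ is a loss, then $W_{t-1}=\{p_{t-1}\}$ and $p_t=p_{t-1}\notin E_t$. Thus $\eta_t\ge\eta_{t-1}$. Altogether,

$$\sigma(z_t)\ge\eta_t\ge1-\sum_{k\ge0}N/\Lambda_k=\tfrac12,$$

which proves (4.1).

The quantity $\xi$ changes only when it is reset to $0$, or when it increases by the amount that $\sigma$ decreases. Therefore

$$0\le\xi(z_t)\le\tfrac12. \tag{4.2}$$

*The function.* Choose $C^\infty$ functions $\beta_k$ on $\mathbb R$, with pairwise disjoint compact supports in $(0,2)$, such that $\beta_k=1$ near $\sigma_k$. This is possible because the $\sigma_k$ decrease strictly. Set

$$f=\sigma^2+\tfrac12\xi^2+\sum_{k\ge0}\varepsilon_k\,\beta_k(\sigma)^2q_k, \tag{4.3}$$

with positive $\varepsilon_k$ to be chosen.

Along a line on which $\sigma$ and $y_j$ have slopes $a$ and $b$, the second derivative of $\beta_k(\sigma)^2y_j^2$ is

$$2(\beta_kb+2\beta_k'ay_j)^2+\big(2\beta_k\beta_k''-6(\beta_k')^2\big)a^2y_j^2 .$$

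At points of $P$ where $\sigma$ lies in the support of $\beta_k$, we have $0\le y_j\le2$. So on $P$ the second derivative of $\beta_k(\sigma)^2q_k$ is at least $-C_ka^2$, where $C_k$ depends on neither the point nor the line.

Choose $\varepsilon_k$ so small that $\varepsilon_kC_k\le2^{-k}$, and that all partial derivatives of order at most $k$ of the $k$th term of the series are bounded by $2^{-k}$ for $|x|\le k$. Then the series and all its derivatives converge locally uniformly, so $f\in C^\infty(\mathbb R^n)$. The second derivative of $\sigma^2$ along the line is $2a^2$, and $\sum\varepsilon_kC_k\le2$. Hence $f$ is convex on $P$.

The series depends only on the gaps in $J$, and it vanishes for $\sigma\ge2$. So the Hessian of $f$ is bounded on $P$, which gives 3°.

There is exactly one point $x^*\in P$ with $\sigma=\xi=0$, and $f(x^*)=0$. For $x\in P$,

$$\|x-x^*\|\le\sigma(x)+|\xi(x)|\le\sqrt{3f(x)} .$$

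This gives 2°, 4°, and the uniqueness of the minimizer.

*The steps.* Let $t\ge1$ lie in stage $k$. In case (i), $f$ equals $\varepsilon_kq_k$ plus a constant on the line. In case (iii), it equals $\frac12\xi^2$ plus a constant. In both cases $z_t$ is the unique minimizer.

In case (ii), every feasible point of the line has the form $z_t+s(e_j-e_i)$ with $s\ge0$. Near $z_t$ we have $f=\sigma^2+\frac12\xi^2+\varepsilon_kq_k$, and $y_j(z_t)=0$. By (4.1) and (4.2), the derivative with respect to $s$ at $0$ is at least

$$2\sigma_k-\xi(z_t)\ge\tfrac12 .$$

By convexity, $z_t$ is again the unique minimizer.

Thus $(z_t)$ is the only orbit from $z_0$, and $f(z_t)\ge\sigma(z_t)^2\ge\frac14$. ∎

Theorems 3 and 4 together give the classification.

**THEOREM 5:** For any order, on $S$ or on $S_M$, the following are equivalent.

(a) The index $\kappa$ is finite.

(b) For every $f$ satisfying 1° and 2°, every orbit has $f(z_t)\to f^*$.

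(c) For every $f\in C^\infty(\mathbb R^n)$ and every starting point for which 1°–4° hold, at least one orbit has $f(z_t)\to f^*$.

## 5. OTHER POLYTOPES

On an arbitrary polytope we have no explicit index and claim no rate. The question of convergence can nevertheless be reduced to linear functions. Let $P$ now be any nonempty bounded polyhedron. Define steps and orbits as before, using a periodically repeated list $d_1,\dots,d_N$ of nonzero directions.

**THEOREM 6:** Every orbit of every $f$ satisfying 1° has $f(z_t)\to f^*$ if and only if no linear function has an orbit on which it is constant and greater than its minimum over $P$. For every $P$, some finite list has this property.

**PROOF:** Necessity is clear. For sufficiency, suppose that $f(z_t)\downarrow\ell>f^*$. By a diagonal argument, choose $k_i\to\infty$ so that $z_{k_iN+t}\to\zeta_t$ for every $t\ge0$. Then $f(\zeta_t)=\ell$, and $\zeta_t-\zeta_{t-1}\in\mathbb Rd_t$ for $t\ge1$.

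Let $u\in\mathbb Rd_t$ with $\zeta_t+u\in P$. Each inequality defining $P$ is either preserved by adding $u/2$ or strict at $\zeta_t+u/2$. Hence $z+u/2\in P$ for all $z\in P$ near $\zeta_t$. Passing to the limit in the optimality condition of the step gives

$$\langle\nabla f(\zeta_t),u\rangle\ge0. \tag{5.1}$$

So $\zeta_t$ minimizes $f$ on the feasible part of its line, and $f$ is constant on $[\zeta_{t-1},\zeta_t]$.

We now argue as Mangasarian [10] does for solution sets. Put $\phi_t(x)=\langle\nabla f(\zeta_t),x-\zeta_t\rangle$. Both $\phi_{t-1}$ and $\phi_t$ vanish on $[\zeta_{t-1},\zeta_t]$. The function $f-\phi_t$ is at least $\ell$ on $P$ and equals $\ell$ at $\zeta_{t-1}$. Its optimality condition there says that $\phi_{t-1}\ge\phi_t$ on $P$. By symmetry the two are equal on $P$.

By (5.1), $(\zeta_t)$ is therefore an orbit of the affine function $\phi_0$, which vanishes on it. But $\min_P\phi_0\le f^*-\ell<0$. So the linear part of $\phi_0$ violates the stated condition.

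To construct a list, let $G$ be a finite nonempty set of nonzero vectors containing generators for each of the finitely many cones of feasible directions of $P$. Write down the members of every subset of $G$, one subset after another. Suppose $\langle b,\cdot\rangle$ is constant on one of its orbits. Then the point cannot move while the subset $\{d\in G:\langle b,d\rangle\ne0\}$ is being taken. At that point no member of $G$ is a feasible direction of descent, so it is a minimizer. ∎
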